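\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vad}{V_{\mathrm{ad}}}
\newcommand{\size}{\mathsf{L}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}

\title{Quasi-polynomial approximation schemes for volumetric dose objectives in optimal control of the discretized heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal control problems that minimize the volume on which the time-integrated state misses a prescribed level, without passing to a convex surrogate. For the finite difference heat equation on a cube of any fixed dimension, we show that the control cost and the violated volumes can be brought within a factor $1+\eps$ of any attainable values in quasi-polynomial time. The dose levels are kept exactly, and the regions, the penalty weights and the constant diffusion coefficient are arbitrary. Box constraints on the control, if present, may be exceeded by $\eps$ times their largest magnitude. A second scheme keeps the box constraints and instead allows an error $\eps$ in the volume fractions and $\delta$ in the dose, at a cost quasi-polynomial in $1/\delta$. Some relaxation is necessary: exact minimization is NP-hard in two dimensions, and with exact box constraints and general dose windows, every constant-factor approximation is NP-hard in three dimensions.
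\end{abstract}

\section{Introduction}\label{sec:intro}

We are interested in the global solution of optimal control problems whose objective is the measure of a sub- or superlevel set of an accumulated state. In radiotherapy, a plan is judged by the volume of the tumor $\omega_T$ that receives less than a dose $U$ and by the volume of an organ at risk $\omega_R$ that receives more than a dose $L$. Barnard and Clason \cite{BC} modeled this with a time-dependent linear PDE, taking the heat equation as their example. They observed that the natural objective is an $L^0$ penalty of the violation, and replaced it by a tractable $L^1$ penalty. Here we ask whether the $L^0$ problem itself can be solved with a global guarantee.

To make this a question about algorithms, we discretize. Fix the dimension $n$, let $\Omega=\{1,\dots,N\}^n$ with $N\ge2$, and let $A=-\kappa\Delta$, where $\Delta$ is the standard $(2n+1)$-point Laplacian with homogeneous Dirichlet conditions. The number $\kappa>0$ combines the diffusion coefficient, the final time and the mesh size. For a control $u=(u^1,\dots,u^K)$ with $u^k\in\R^\Omega$, the state $y$ and the dose $Su$ are given by
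\begin{equation}\label{eq:state}
K(y^k-y^{k-1})+Ay^k=u^k,\qquad y^0=0,\qquad Su=\frac1K\sum_{k=1}^Ky^k .
\end{equation}
For weights $m_i(x)\ge0$ and closed, possibly unbounded intervals $I_i(x)$ (the \emph{dose windows}), we define the criteria
\[
\Phi_0(u)=\frac1K\sum_{k}\sum_{x}|u^k(x)|^2,\qquad
\Phi_i(u)=m_i\big(\{x\in\Omega: Su(x)\notin I_i(x)\}\big),\quad 1\le i\le P,
\]
where $m_i(X)=\sum_{x\in X}m_i(x)$. The problem is then
\begin{equation}\label{eq:P}
\min_{u\in\Vad}J(u):=\sum_{i=0}^P\Phi_i(u),\qquad
\Vad=\{u: a(x)\le u^k(x)\le b(x)\text{ for all }k,x\}.\tag{$\mathcal P$}
\end{equation}
We write $M=\max_x\max\{|a(x)|,|b(x)|\}$. The $L^0$ problem of \cite{BC}, without tracking term, is the case $P=2$, $I_1=[U,\infty)$, $I_2=(-\infty,L]$, with $m_1,m_2$ multiples of the indicators of $\omega_T,\omega_R$. A control region is imposed by setting $a=b=0$ outside it, and a nonzero initial state only shifts the windows. We also treat the version with dose--volume \emph{constraints} $\Phi_i(u)\le B_i$.

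Our main result, Theorem~\ref{thm:main}, meets any attainable budgets $B_0,\dots,B_P$ up to a factor $1+\eps$, in time polynomial in the input length times
\[
\exp\big((P\eps^{-1}\log N)^{C(n)}\big).
\]
The windows are not relaxed, and the error is relative. The guarantee therefore stays meaningful for large weights and small violated volumes, and a budget $B_i=0$ is met exactly. The control bounds may be exceeded by $\eps M$; without control bounds, we obtain a $(1+\eps)$-approximation of \eqref{eq:P} in the usual sense. If the bounds must be kept, no constant factor is achievable for $n=3$ and general windows, unless NP has quasi-polynomial algorithms (Proposition~\ref{prop:cover}). An additive error in the volume fractions, together with a polynomially small error in the dose, can still be achieved (Theorem~\ref{thm:exact}). These are results on computational complexity, and we do not claim that the algorithms are practical.

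The idea is that a convex combination of two doses violates a window only where one of them does. Two plans can thus be glued by a cutoff in a strip that carries a small share of every criterion. The resulting error in the state equation is small as soon as the plans have the same averages on polylogarithmically many cells. These averages can be enumerated, and the two sides can then be solved independently.

We next place this in context. Dose--volume constraints are NP-hard for general dose matrices \cite{Tuncel}. They are usually treated by mixed-integer programming, by convex surrogates \cite{Romeijn,Fu,BC}, or by nonconvex methods with local convergence guarantees \cite{Maass}. In PDE-constrained optimization, $L^0$ terms have mostly been studied for the control, where they act pointwise; see, e.g., \cite{CW}. A stationary analogue of \eqref{eq:P} is the biharmonic free boundary problem of \cite{DKV}, which has been investigated for its regularity. Generic global methods are exponential here. Dynamic programming along separators \cite{LT,BM} has to handle $N^{n-1}$ interface values, and enumerating a $\delta$-net of the doses takes time exponential in a power of $1/\delta$ and shifts the levels. We know of no earlier approximation scheme for \eqref{eq:P} with quasi-polynomial running time.

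Three of our tools come from elsewhere. Recursive dissection with few interface variables is Arora's method for the Euclidean traveling salesman problem \cite{Arora}. Gluing in a well-chosen strip is De Giorgi's slicing argument from $\Gamma$-convergence \cite{DalMaso}. The second scheme uses the low rank of distant interactions, as in the fast multipole method \cite{GR}.

Section~\ref{sec:apriori} contains a priori estimates and removes the dependence on the number of time steps. The two schemes are constructed in Section~\ref{sec:global}, and the hardness results are proved in Section~\ref{sec:hard}.

\section{Existence and a priori estimates}\label{sec:apriori}

All data are rational, and $\size\ge KN^n$ denotes the length of the input. Constants $C,c>0$ depend only on $n$. We use the fact that convex quadratic programs with linear constraints and rational data can be solved exactly in polynomial time \cite{KTK}. Once the violated sets are prescribed, \eqref{eq:P} is such a program. Hence \eqref{eq:P} has a minimizer, and its optimal value has bit length polynomial in $\size$.

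Throughout, $p\in\{2,\infty\}$ and $|g|_p$ is the $\ell^p(\Omega)$ norm. For functions of $(k,x)$ we put $\norm{u}_2^2=K^{-1}\sum_k|u^k|_2^2$ and $\norm u_\infty=\max_k|u^k|_\infty$, and we write $\norm{\cdot}_{p,X}$ if $x$ is restricted to $X$. For $e\in\{\pm e_1,\dots,\pm e_n\}$ let $\partial_eg=g(\cdot+e)-g$, and set $\nabla g=(\partial_eg)_e$ and $D^2g=(\partial_e\partial_{e'}g)_{e,e'}$. Then $\Delta=-\sum_j\partial_{e_j}\partial_{-e_j}$. In the following lemma, functions on $\Omega$ are extended to $\Z^n$ by odd reflection in the hyperplanes $x_j\in(N+1)\Z$.

\begin{lemma}\label{lem:reg}
For $g\in\R^\Omega$ and $t\ge0$, we have $|e^{t\Delta}g|_p\le|g|_p$ and
\[
|D^2e^{t\Delta}g|_p\le\frac{C|g|_p}{1+t},\qquad |D^2g|_p\le C\log N\,|\Delta g|_p,\qquad |g|_\infty\le CN^2|\Delta g|_\infty .
\]
\end{lemma}
\begin{proof}
The contraction property and the last estimate follow from symmetry and the maximum principle. The heat kernel $h_t$ on $\Z$ is even and unimodal, so its first difference has $\ell^1$ norm $2h_t(0)\le C(1+t)^{-1/2}$. On the extended function, $e^{t\Delta}$ acts by convolution with $h_t^{\otimes n}$. Placing one difference on each factor of $e^{t\Delta/2}e^{t\Delta/2}$ gives the first displayed estimate. The smallest eigenvalue of $-\Delta$ is at least $cN^{-2}$, and so
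\[
|D^2e^{t\Delta}f|_p\le C(1+t)^{-1}\min\{1,N^{n/2}e^{-ct/N^2}\}|f|_p .
\]
The second estimate follows by applying this to $g=-\int_0^\infty e^{t\Delta}\Delta g\,dt$.
\end{proof}

Let $R=(1+A/K)^{-1}$. If $\tau$ has the Gamma distribution with mean $j/K$ and variance $j/K^2$, then
\begin{equation}\label{eq:gamma}
R^j=\mathbb E\,e^{-\tau A}.
\end{equation}
In particular $R$ is a contraction, so $|y^k|_p\le\max_j|u^j|_p$. Equation \eqref{eq:state} then gives $|Ay^k|_p\le CK^{3/2}\norm u_p$. By Lemma~\ref{lem:reg}, the scaled state $z=\kappa y$ satisfies, uniformly in $\kappa$,
\begin{equation}\label{eq:apriori}
\norm{D^2z}_p\le CK^{3/2}\log N\,\norm u_p,\qquad \norm z_\infty\le CK^{3/2}N^2\norm u_\infty .
\end{equation}

We next show that the number of time steps can be changed without changing the dose. Regard controls as step functions on $(0,1)$, write $S_K$ for the dose operator with $K$ steps, and let $\Pi_K$ denote averaging over the intervals $((k-1)/K,k/K)$. Note that $\Pi_K$ preserves the control bounds and does not increase $\norm\cdot_p$.

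\begin{lemma}\label{lem:time}
Let $K,K'\ge K_0$. From a control $u$ with $K$ steps, one can compute in polynomial time a control $v$ with $K'$ steps such that
\[
S_{K'}(\Pi_{K'}u+v)=S_Ku,\qquad \norm v_p\le CK_0^{-1/4}\norm u_p\quad\text{for }p=2,\infty .
\]
\end{lemma}
\begin{proof}
Put $E_K(s)=R^{\lceil Ks\rceil}$. Summing \eqref{eq:state} over $k$ gives $AS_Ku=\int_0^1u\,dt-y^K$. Hence, for any bounded $u$,
\[
(1+A)S_K\Pi_Ku=\int_0^1G_K(s)u(1-s)\,ds,\qquad G_K(s)=1-E_K(s)+\int_0^{\lceil Ks\rceil/K}E_K(r)\,dr .
\]
By Lemma~\ref{lem:reg}, $\norm{e^{-\tau A}-e^{-sA}}\le C|\tau-s|/s$ in both operator norms; for $\tau<s/2$, use the trivial bound $2$. For $Ks\ge1$, \eqref{eq:gamma} thus gives $\norm{E_K(s)-e^{-sA}}\le C(Ks)^{-1/2}$. This norm is therefore at most $C(Ks)^{-1/4}$ for all $s\in(0,1)$, and so $\norm{G_K(s)-G_{K'}(s)}\le C(K_0s)^{-1/4}$. Since $s^{-1/4}$ is square integrable, $g:=S_Ku-S_{K'}\Pi_{K'}u$ satisfies
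\[
|(1+A)g|_p\le CK_0^{-1/4}\norm u_p .
\]
The state $y^k=2kg/(K'+1)$ has dose $g$. It is generated by the control $v^k=2(K'g+kAg)/(K'+1)$, and $\norm v_p\le6|(1+A)g|_p$ because $(1+A)^{-1}$ is a contraction.
\end{proof}

\section{Global solution}\label{sec:global}

Let budgets $B_0,\dots,B_P\ge0$ and $\eps\in(0,1)$ be given. We call the budgets \emph{attainable} if some $u^*\in\Vad$ satisfies $\Phi_i(u^*)\le B_i$ for $0\le i\le P$. If $M=0$ or $B_0=0$, the only candidate is $u^*=0$, so we exclude these cases. Both schemes use the parameters
\[
H=\lceil4n\log N\rceil,\qquad \eta=\lceil 20H/\eps\rceil^{-1},\qquad q=(P+2)/\eta ,
\]
which satisfy $(4/3)^H\ge N^n$ and $(1+10\eta)^H\le1+\eps$.

Both also use the following geometry. Let $Q\subset\Omega$ be a box whose longest side has $\ell\ge18q$ nodes, say in the direction $x_1$. Put $w=\lfloor\ell/(9q)\rfloor\ge2$ and place $q$ consecutive disjoint \emph{strips}
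\[
W=\{x\in Q:\xi<x_1\le\xi+3w\}
\]
in the center of $Q$. Their total width is at most $\ell/3$. For each of them, the overlapping boxes
\begin{equation}\label{eq:children}
Q_1=Q\cap\{x_1\le\xi+3w\},\qquad Q_2=Q\cap\{x_1>\xi\}
\end{equation}
therefore have at most $\frac34|Q|$ nodes. Given $P+1$ nonnegative measures on $Q$, each puts more than the fraction $\eta$ of its mass on fewer than $1/\eta$ strips. So some strip carries at most the fraction $\eta$ of every one of them.

\subsection{Splitting and gluing}\label{sec:glue}

After scaling $a$, $b$ and the windows by a common factor, and $B_0$ by its square, we can assume that $1\le\min\{M,\sqrt{B_0}\}\le2$. Then $\norm{u^*}_\infty\le2\sqrt K$, and by \eqref{eq:apriori} the scaled state of $u^*$ is bounded by $Z:=CK^2N^2$. We choose rational numbers $\theta,\sigma,\delta_0$ within a factor of two of
\[
\frac{c\,\eps}{K^2\log N},\qquad c\,\eta\theta,\qquad c\,\eta^{H+1}5^{-H}N^{-n},
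\]
respectively, with $c$ sufficiently small and $1/\sigma$ an integer.

We work with the scaled state as the unknown. For a box $Q$, let $Q^+\subset\Z^n$ be its $2$-neighborhood in the maximum norm. A \emph{plan} on $Q$ is a function $z:Q^+\to\R^K$ that vanishes wherever some $x_j\in\{0,N+1\}$. Its \emph{dose} is $(\kappa K)^{-1}\sum_kz^k$. With $z^0=0$, we define on $Q$
\[
(\T z)^k=\Big(\tfrac K\kappa(z^k-z^{k-1})-\Delta z^k,\ \ \theta D^2z^k\Big).
\]
The first component is the control, and the remaining ones keep track of regularity. We assign the \emph{range} $[a(x),b(x)]$ to the first component and $[-M,M]$ to the others. We also put
\[
\Phi_0^Q(z)=\norm{\T z}_{2,Q}^2,\qquad \Phi_i^Q(z)=m_i\big(\{x\in Q:\text{the dose of $z$ at $x$ is not in }I_i(x)\}\big).
\]

A \emph{subproblem} consists of a box $Q$, budgets $B_0,\dots,B_P$, and a finite list of pairs $(\varphi,t)$ with $\varphi:Q^+\to[-1,1]^K$ and $t\in\R$. For an integer $0\le r\le H$, a plan $z$ is an \emph{$r$-solution} if
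\begin{enumerate}
\item[(a)] $\Phi_i^Q(z)\le(1+10\eta)^rB_i$ for $0\le i\le P$;
\item[(b)] on $Q$, every component of $\T z$ lies within $r\eta M$ of its range;
\item[(c)] $|\langle\varphi,z\rangle-t|\le5^r\delta_0$ for every pair in the list, where $\langle\varphi,z\rangle=\sum_{k,x}\varphi^k(x)z^k(x)$.
\end{enumerate}
The subproblem is \emph{feasible} if it has a $0$-solution that is bounded by $Z$.

Suppose that $\ell\ge18q/\sigma$. For each strip $W$, we fix a rational cutoff $\chi=\chi(x_1)\in[0,1]$ with
\[
\chi=1\ \text{ for }x_1\le\xi+w,\qquad \chi=0\ \text{ for }x_1\ge\xi+2w,\qquad |\nabla\chi|\le C/w,\qquad|D^2\chi|\le C/w^2 .
\]
We also fix a partition of $W$ into at most $(Cq/\sigma)^n$ boxes, called \emph{cells}, with sides at most $\lfloor\sigma w\rfloor$. A \emph{splitting} selects a strip and defines subproblems on the boxes \eqref{eq:children} by the following choices.
\begin{enumerate}
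\item[(S1)] The new budgets $B_i^1,B_i^2$ are positive integer multiples of $\eta B_i$ with $B_i^1+B_i^2\le(1+3\eta)B_i$. (They are zero if $B_i=0$.)
\item[(S2)] For every pair $(\varphi,t)$ in the list, the first subproblem receives $(\chi\varphi,t_1)$ and the second $((1-\chi)\varphi,t_2)$, where $|t_1+t_2-t|\le3\delta_0$.
\item[(S3)] For every cell, every $k$ and every $e$, both subproblems receive the functionals $z\mapsto\sum_{\rm cell}z^k$ and $z\mapsto\sum_{\rm cell}\partial_ez^k$, with the \emph{same} value $t$ in both.
\end{enumerate}
All new values $t,t_1,t_2$ are taken from $\delta_0\Z$ and have modulus at most $K(N+4)^nZ+1$. The functionals given to the $j$th subproblem are supported in $Q_j^+$ and have coefficients in $[-1,1]$.

\begin{lemma}\label{lem:split}
A feasible subproblem with $\ell\ge18q/\sigma$ has a splitting into two feasible subproblems.
\end{lemma}
\begin{proof}
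Let $z^*$ be a $0$-solution bounded by $Z$. Choose a strip with $\Phi_i^W(z^*)\le\eta B_i$ for all $0\le i\le P$. Then $\Phi_i^{Q_1}(z^*)+\Phi_i^{Q_2}(z^*)\le(1+\eta)B_i$. Rounding both terms up to positive multiples of $\eta B_i$ gives (S1). Rounding the values of all functionals at $z^*$ to $\delta_0\Z$ gives (S2) and (S3). The restrictions of $z^*$ are $0$-solutions of the two subproblems.
\end{proof}

The next lemma is the key step. It applies to arbitrary solutions of the two subproblems, which need not resemble $z^*$ or each other.

\begin{lemma}\label{lem:glue}
Consider any splitting of a subproblem with $B_0\ge\eta^H$, and let $1\le r\le H$. If $z_1$ and $z_2$ are $(r-1)$-solutions of the two new subproblems, then $z=\chi z_1+(1-\chi)z_2$ is an $r$-solution of the original one.
\end{lemma}
\begin{proof}
By (S2), the error in (c) is at most $(2\cdot5^{r-1}+3)\delta_0\le5^r\delta_0$.

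Since $w\ge2$, the plan $z$ agrees with $z_1$ or with $z_2$ on the whole stencil of each node of $Q\setminus W$. At a node of $W$, the dose of $z$ is a convex combination of the two doses, so it lies in $I_i(x)$ if both of them do. Hence $\Phi_i^Q(z)\le\Phi_i^{Q_1}(z_1)+\Phi_i^{Q_2}(z_2)$ for $i\ge1$, and (S1) yields (a) for these $i$.

It remains to estimate $\T z$. With $v=z_1-z_2$, we have on $W$
\begin{equation}\label{eq:comm}
\T z=\chi\T z_1+(1-\chi)\T z_2+E,\qquad E=\T(\chi v)-\chi\T v .
\end{equation}
The time difference commutes with $\chi$. For a second difference $\mathcal Dv(x)=\sum_dc_dv(x+d)$, we have $\sum_dc_d=0$ and therefore
\[
\mathcal D(\chi v)(x)-\chi(x)\mathcal Dv(x)=v(x)\mathcal D\chi(x)+\sum_dc_d\big(\chi(x+d)-\chi(x)\big)\big(v(x+d)-v(x)\big).
\]
Consequently, $|E|\le C(w^{-2}|v|+w^{-1}|\nabla v|+w^{-1}|D^2v|)$ at each node of $W$ and each time step.

By (S3), the means of $v^k$ and of $\partial_ev^k$ over each cell have modulus at most $2\cdot5^H\delta_0$. Put $\delta_1=N^n5^H\delta_0$. The discrete Poincar\'e inequality on the cells gives
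\[
\norm{\nabla v}_{p,W}\le C\sigma w\norm{D^2v}_{p,W}+C\delta_1,\qquad
\norm{v}_{p,W}\le C\sigma w\norm{\nabla v}_{p,W}+C\delta_1 .
\]
Since $w^{-1}\le\sigma\le1$, we obtain
\begin{equation}\label{eq:E}
\norm E_{p,W}\le C\sigma\norm{D^2v}_{p,W}+C\delta_1\le\frac{\eta}{8}\,\theta\big(\norm{D^2z_1}_{p,W}+\norm{D^2z_2}_{p,W}\big)+\frac12\eta^{H+1}
\end{equation}
by the choice of $\sigma$ and $\delta_0$.

For $p=\infty$, condition (b) gives $\theta\norm{D^2z_j}_{\infty,W}\le2M$. As $M\ge1$, it follows that $\norm E_{\infty,W}\le\eta M$. The ranges are intervals, so \eqref{eq:comm} implies (b) for $z$.

For $p=2$, put $X^2=(1+10\eta)^{r-1}(1+3\eta)B_0$. Then $\Phi_0^{Q_1}(z_1)+\Phi_0^{Q_2}(z_2)\le X^2$ and $X\ge\eta^H$, so \eqref{eq:E} gives $\norm E_{2,W}\le\eta X$. The square of a convex combination is at most the sum of the squares. Hence $\norm{\T z}_{2,Q}\le(1+\eta)X$. Finally, $(1+\eta)^2(1+3\eta)\le1+10\eta$, which proves (a) for $i=0$.
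\end{proof}

\subsection{Recursive bisection}\label{sec:recursion}

We now define a procedure that takes a subproblem and an integer $r$ with $|Q|\le(4/3)^r$.
\begin{enumerate}
\item[1.] If $\ell<18q/\sigma$, enumerate all sets $X_1,\dots,X_P\subset Q$ with $m_i(X_i)\le B_i$. For each choice, minimize $\Phi_0^Q$ subject to (b) and (c) with $r=0$, and subject to the dose lying in $I_i(x)$ for $x\in Q\setminus X_i$. This is a convex quadratic program. Return a minimizer if its value is at most $B_0$.
\item[2.] Otherwise, enumerate all splittings and call the procedure for both subproblems with $r-1$. If both calls return a plan, return the glued plan.
\end{enumerate}
If nothing is returned, the procedure fails. We start it with $r=H$ and $B_0\ge1$, so that $B_0\ge\eta^H$ in all calls by (S1). By induction on $r$, Lemma~\ref{lem:glue} shows that every returned plan is an $r$-solution, and Lemma~\ref{lem:split} shows that the procedure does not fail on a feasible subproblem. Together with Lemma~\ref{lem:time}, this gives our main result.

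\begin{theorem}\label{thm:main}
There is a deterministic algorithm with running time
\begin{equation}\label{eq:time}
\size^{C}\exp\big((P\eps^{-1}\log N)^{C}\big),\qquad C=C(n),
\end{equation}
that either certifies that the budgets $B_0,\dots,B_P$ are not attainable, or returns a control $u$ with
\[
\Phi_i(u)\le(1+\eps)B_i\quad(0\le i\le P),\qquad a-\eps M\le u^k\le b+\eps M\quad(1\le k\le K).
\]
\end{theorem}
\begin{proof}
It suffices to prove the estimates with $C\eps$ in place of $\eps$. We first allow the exponent to depend on $K$.

Call the procedure for $Q=\Omega$, the budgets $(1+\eps)B_0,B_1,\dots,B_P$, the empty list and $r=H$. Suppose that $u^*$ attains the budgets, and let $z^*$ be its scaled state, extended by odd reflection. By \eqref{eq:apriori} and the choice of $\theta$, we have $\theta\norm{D^2z^*}_p\le\eps\norm{u^*}_p$. Thus $z^*$ is a $0$-solution bounded by $Z$, and the procedure does not fail. If it returns $z$, let $u$ be the first component of $\T z$. Since $z$ satisfies the boundary conditions, $z/\kappa$ is the state of $u$, and (a) and (b) give the required estimates.

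To bound the running time, put $\Lambda=2KP\eps^{-1}\log N$. The numbers $H$, $1/\eta$, $q$, $1/\sigma$, $\log Z$ and $\log(1/\delta_0)$ are all at most $\Lambda^C$. Each level of the recursion lengthens the list by at most $(2n+1)K(Cq/\sigma)^n$ pairs, so every list has at most $\Lambda^C$ entries. Each subproblem therefore has at most $\exp(\Lambda^C)$ splittings. As the depth is at most $H$, there are at most $\exp(\Lambda^C)$ calls in total. A call of the first kind solves at most $2^{P(18q/\sigma)^n}\le\exp(\Lambda^C)$ quadratic programs, each of size polynomial in $\size$ and $\Lambda$. A returned plan is assembled from at most $2^H\le N^C$ of their solutions, so all bit lengths remain polynomial.

This proves the theorem for $K\le K_0:=\lceil\eps^{-4}\rceil$. Let $K>K_0$. By Lemma~\ref{lem:time}, attainable budgets remain attainable with $K_0$ time steps if we multiply $B_0$ by $1+C\eps$ and widen the control bounds by $C\eps M$. We apply the algorithm to this problem and transfer its output back to $K$ steps by the same lemma. The transfer leaves the dose, and hence $\Phi_1,\dots,\Phi_P$, unchanged.
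\end{proof}

\begin{corollary}\label{cor:P}
In time \eqref{eq:time}, one can compute a control $u$ with
\[
J(u)\le(1+\eps)\min_{\Vad}J,\qquad a-\eps M\le u^k\le b+\eps M .
\]
If there are no control bounds, one can compute $u$ with $J(u)\le(1+\eps)\min J$ in the same time.
\end{corollary}
\begin{proof}
The optimal value has polynomial bit length. It is therefore zero or lies in $[B/2,B]$ for one of polynomially many powers of two $B$. For each such $B$, try all budgets in $[0,2B]$ that are multiples of $\eps B/(P+1)$, and return the output of Theorem~\ref{thm:main} with the least value of $J$. One of these choices is attainable and has sum at most $(1+2\eps)\min J$. Rescaling $\eps$ gives the first claim. Without control bounds, take $b=-a\ge\sqrt{KB_0}$, which is implied by the budget $\Phi_0\le B_0$.
\end{proof}

\begin{remark}[Whole histograms]
Since $P$ may be polylogarithmic, entire dose--volume histograms can be prescribed. Let $V:[0,\infty)\to\{0,\dots,N^n\}$ be a nonincreasing, right-continuous step function, and require $\#\{x\in\omega:Su(x)>t\}\le V(t)$ for all $t\ge0$. Impose this only at the first level where $V=0$ and at the first levels where $V\le(1+\eps)^j$, $j\ge0$, as far as they exist. These are $O(\eps^{-1}\log N)$ criteria. By monotonicity, the output of Theorem~\ref{thm:main} satisfies the requirement at \emph{every} level $t$ up to the factor $(1+\eps)^2$. Underdosage is treated symmetrically.
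\end{remark}

\begin{remark}[Tracking terms]
A term $\alpha\norm{y-y_d}_2^2$, as in \cite{BC}, can be included in $\Phi_0$ by appending the component $z/\kappa-y_d$, with weight $\alpha$ and range $\R$, to $\T z$. It contributes nothing to $E$ in \eqref{eq:comm}. Lemma~\ref{lem:time} does not preserve this term, however, so $P$ must then be replaced by $KP$ in \eqref{eq:time}.
\end{remark}

\subsection{Exact control constraints}\label{sec:exact}

Gluing perturbs the control. To avoid this, we now cut the control sharply and give up the criteria near the cut. Away from the cut, the two sides interact through only a few linear functionals.

\begin{lemma}\label{lem:rank}
Let $X,X'$ be subsets of a box $Q\subset\Omega$ with sides at most $\ell$, and suppose that their first coordinates differ by at least $w$, where $1\le w\le\ell$. Let $\Lambda\ge1$. On controls supported in $X'$, the map $u\mapsto(Su)|_X$ is within $CN^ne^{-\Lambda/2}$, in the $\ell^\infty$ operator norm, of a map of rank at most $(C\Lambda\ell/w)^n$.
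\end{lemma}
\begin{proof}
If $w\le\Lambda$, then $|X|\le(\Lambda\ell/w)^n$ and there is nothing to prove. Let $w>\Lambda$. By \eqref{eq:gamma}, $Su=\sum_k\int_0^\infty e^{t\Delta}u^k\,d\mu_k(t)$ for positive measures $\mu_k$ whose masses sum to at most $1$. It thus suffices to approximate $e^{t\Delta}g$ on $X$, for $g$ supported in $X'$ with $|g|_\infty\le1$, linearly in $g$ and by elements of one space that does not depend on $t$.

Let $t\le w^2/(4\Lambda)$. On $X$, $|e^{t\Delta}g|$ is bounded by the probability that the continuous-time random walk has moved by at least $w$ in its first coordinate. With $\lambda=\Lambda/w\le1$, the exponential Chebyshev inequality bounds this probability by
\[
2\exp\big(-\lambda w+2t(\cosh\lambda-1)\big)\le2\exp(-\lambda w+2t\lambda^2)\le2e^{-\Lambda/2}.
\]
We therefore approximate by zero.

Let $t>w^2/(4\Lambda)$. Expand $g$ in the $N^n$ eigenfunctions $\prod_j\sin(\vartheta_jx_j)$ with $\vartheta_j\in\frac{\pi}{N+1}\{1,\dots,N\}$. The coefficients are bounded by $2^n$, and the eigenvalues of $-\Delta$ are $\sum_j4\sin^2(\vartheta_j/2)\ge4\pi^{-2}\max_j\vartheta_j^2$. Terms with $\max_j\vartheta_j\ge\pi\Lambda/w$ are damped by $e^{-\Lambda}$ and can be dropped. In the other terms, replace each sine by its Taylor polynomial of degree less than $d=\lceil e^2\pi\Lambda\ell/w\rceil$ about the center of $Q$. The error on $Q$ is at most $(\pi\Lambda\ell/w)^d/d!\le e^{-\Lambda}$ per factor. The result lies in a fixed space of polynomials of dimension $d^n$.
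\end{proof}

For $i\ge1$, let $\Phi_i^\delta(u)=m_i(\{x:\dist(Su(x),I_i(x))>\delta M\})$. When $m_i$ is the indicator of a region, the error $\eps\,m_i(\Omega)$ below is the fraction $\eps$ of that region, however small the region is.

\begin{theorem}\label{thm:exact}
For $\eps,\delta\in(0,1)$, there is a deterministic algorithm with running time
\[
\size^C\exp\big((P\eps^{-1}\log(NK/\delta))^C\big)
\]
that either certifies that the budgets are not attainable, or returns $u\in\Vad$ with
\[
\Phi_0(u)\le(1+\eps)B_0,\qquad \Phi_i^\delta(u)\le B_i+\eps\,m_i(\Omega)\quad(1\le i\le P).
\]
\end{theorem}
\begin{proof}
Scale so that $M=1$, and put $\gamma=\delta/H$ and $\delta_0=\gamma5^{-H}N^{-2n}/8$. A subproblem now consists of a box $Q$, weights $m_i$ on $Q$, a background dose $g$ on $Q$, a tolerance $\rho\ge0$, budgets, and a list of pairs $(\varphi,t)$ with $|\varphi|\le1$. An $r$-solution is a control that vanishes outside $Q$, obeys the bounds on $Q$, and satisfies
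\begin{gather*}
\Phi_0(u)\le(1+2\eta)^rB_0,\qquad |\langle\varphi,u\rangle-t|\le5^r\delta_0\quad\text{for all pairs in the list},\\
m_i\big(\{x\in Q:\dist(Su(x)+g(x),I_i(x))>\rho+r\gamma\}\big)\le B_i+3r\eta\,m_i(Q).
\end{gather*}
We construct a procedure that, for $|Q|\le(4/3)^r$, returns only $r$-solutions and succeeds whenever a $0$-solution exists. Applying it with $Q=\Omega$, $g=0$, $\rho=0$, the empty list and $r=H$ then gives the assertion.

If $\ell<18q$, enumerate the violated sets and solve quadratic programs as before. Otherwise, choose a strip $W$ with $m_i(W)\le\eta m_i(Q)$ for all $i$. Cut $Q$ at $x_1=\xi+w$ into \emph{disjoint} boxes $Q_1,Q_2$, and put $X_j=Q_j\setminus W$.

Apply Lemma~\ref{lem:rank} to $(X_1,Q_2)$ with $\Lambda=C\log(NK/\gamma)$. The spectral and $\ell^\infty$ operator norms differ by factors polynomial in $NK$. A truncated singular value decomposition, computed to sufficient accuracy, therefore provides $d\le\min\{N^n,(Cq\Lambda)^n\}$ rational pairs with $|\varphi_\nu|\le1$ and $|g_\nu|\le2N^n$ such that
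\[
\Big|Su-\sum_{\nu=1}^dg_\nu\langle\varphi_\nu,u\rangle\Big|\le\frac\gamma4\quad\text{on }X_1
\]
for all $u$ supported in $Q_2$ with $\norm u_\infty\le1$. Choose values $t_\nu\in\delta_0\Z$. Add $\sum_\nu t_\nu g_\nu$ to the background dose on $X_1$, and add the pairs $(\varphi_\nu,t_\nu)$ to the list of $Q_2$. If $u_2$ satisfies these new constraints with tolerance $5^H\delta_0$, then
\begin{equation}\label{eq:far}
\Big|Su_2-\sum_\nu t_\nu g_\nu\Big|\le\frac\gamma2\quad\text{on }X_1 .
\end{equation}
Do the same with the roles of $Q_1$ and $Q_2$ exchanged.

The subproblem on $Q_j$ receives the weights $m_i\one_{X_j}$ and the tolerance $\rho+\gamma/2$. The old list is split as in (S2), with $\chi=\one_{Q_1}$. The budgets $B_0^j$ are multiples of $\eta B_0$ with sum at most $(1+2\eta)B_0$. For $i\ge1$, the budgets $B_i^j\le m_i(Q)$ are multiples of $\eta m_i(Q)$ with sum at most $B_i+2\eta m_i(Q)$. The procedure enumerates all these choices, with all new values $t$ bounded by $KN^n+1$, and returns $u_1+u_2$ if both recursive calls succeed.

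Suppose that $u^*$ is a $0$-solution, and round its values and costs on $Q_1$ and $Q_2$ to admissible choices. By \eqref{eq:far}, its two restrictions are then $0$-solutions of the new subproblems. Conversely, let $u_1,u_2$ be $(r-1)$-solutions for any choice. By \eqref{eq:far}, the dose tolerance needed for $u_1+u_2$ on $X_1\cup X_2$ is $(\rho+\gamma/2)+(r-1)\gamma+\gamma/2=\rho+r\gamma$. The violated weight, including all of $W$, is at most
\[
B_i+2\eta m_i(Q)+3(r-1)\eta\,m_i(X_1\cup X_2)+m_i(W)\le B_i+3r\eta\,m_i(Q).
\]
The control costs add, and the linear constraints follow as in Lemma~\ref{lem:glue}. So $u_1+u_2$ is an $r$-solution.

Each list has at most $H(Cq\Lambda)^n$ entries, and each value ranges over at most $(NK/\gamma)^C$ numbers. The running time is now bounded as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Hard instances}\label{sec:hard}

We finally show that neither the factor $1+\eps$ nor the relaxation of the control bounds can be removed from Corollary~\ref{cor:P}. Both examples have $K=P=1$, so that the dose $y$ and the control are related by $u=(1+A)y$. The first uses only the window $[1,\infty)$ of a target region.

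\begin{proposition}\label{prop:np}
For $n=2$ and without control bounds, solving \eqref{eq:P} is NP-hard. Unless $\mathrm P=\mathrm{NP}$, there is no $(1+\eps)$-approximation algorithm with running time polynomial in $\size$ and $1/\eps$.
\end{proposition}
\begin{proof}
Computing the independence number $\alpha(G)$ is NP-hard for induced subgraphs $G$ of the square lattice with nearest-neighbor and diagonal edges \cite[supplementary material]{Ebadi}. After a rotation, the vertex set of such a graph is a set $X\subset\Omega$ of nodes with even coordinate sum and distance at least $3$ from $\Z^2\setminus\Omega$. Two vertices are adjacent exactly if their $\ell^1$ distance is $2$.

Fix a small rational $\kappa$ and put $\mathcal H=(1+A)^2$, so that $\Phi_0=y^\top\mathcal Hy$. Let
\[
d=(1+4\kappa)^2+4\kappa^2,\qquad \gamma=\kappa^2/d^2,\qquad c_0=\one^\top\mathcal H\one .
\]
Take the window $[1,\infty)$ at every node, with weight $1/d-\gamma>0$ on $X$ and $c_0+1$ elsewhere. Comparison with $y=\one$ shows that an optimal dose violates no window outside $X$.

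For $Y\subset X$, we minimize $y^\top\mathcal Hy$ subject to $y\ge1$ outside $Y$. Let $\mathcal H_Y$ be the principal submatrix, and let $y=\one-v$ with $v=\mathcal H_Y^{-1}\one$ on $Y$ and $v=0$ elsewhere. Since $\mathcal H\one=1$ on $X$, we have $\mathcal Hy=0$ on $Y$. Outside $Y$ we have $\mathcal Hy=1+O(\kappa)>0$. Hence $y$ is the minimizer, with value $c_0-\one^\top\mathcal H_Y^{-1}\one$.

Now $\mathcal H_Y=d+\kappa^2\mathcal A$, where $\mathcal A$ has entries $1$ or $2$ on the edges of $G$ within $Y$, is zero elsewhere, and has row sums at most $12$. Let $e(Y)$ be the number of these edges. Using $\mathcal H_Y\ge1$ and $24\kappa^2\le1$, we obtain
\[
\one^\top\mathcal H_Y^{-1}\one=\frac{|Y|}d-\gamma\,\one^\top\mathcal A\one+\gamma\kappa^2(\mathcal A\one)^\top\mathcal H_Y^{-1}(\mathcal A\one)\le\frac{|Y|}{d}-\gamma\,e(Y),
\]
with equality if $e(Y)=0$. Since $\max_Y(|Y|-e(Y))=\alpha(G)$, it follows that $\min J=c_0-\gamma\alpha(G)$. As $\gamma$ is a fixed constant and $c_0\le CN^2$, a relative error $cN^{-2}$ determines $\alpha(G)$.
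\end{proof}

The second example uses a control region and windows that may be single points. Write $J^\delta=\Phi_0+\Phi_1^\delta$.

\begin{proposition}\label{prop:cover}
Let $n=3$. For every fixed $\rho\ge1$, it is NP-hard to compute $u\in\Vad$ with $J(u)\le\rho\min_{\Vad}J$. This remains true if $J(u)$ is replaced by $J^\delta(u)$ with $\delta=N^{-4}$.
\end{proposition}
\begin{proof}
Let $F_1,\dots,F_s$ be sets with union $\{1,\dots,l\}$, and let $\tau\ge1$ be the least number of them that cover this union. Approximating $\tau$ within any constant factor is NP-hard \cite{DS}. Take $\kappa=1$ and $N\ge4(s+l)+6$ sufficiently large. We designate \emph{variable} and \emph{equation} nodes as follows.
\begin{enumerate}
\item[(i)] For each $j\le s$, the nodes $(2t,4j,1)$ with $2\le t\le2l$ are variable nodes, and the nodes between them are equation nodes.
\item[(ii)] For each $i\le l$ and $2\le t\le2s$, the node $(4i,2t,4)$ is an equation node and $(4i,2t+1,4)$ is a variable node.
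\item[(iii)] If $i\in F_j$, then $(4i,4j,2)$ is an equation node and $(4i,4j,3)$ is a variable node.
\end{enumerate}
We require $u=0$ at equation nodes and $|u|\le M:=13s$ elsewhere. Put $\beta=N^3M^2$, which bounds $\Phi_0$ on $\Vad$. The nodes $(4,4j,1)$ receive the window $\{0\}$ with weight $\beta$. The nodes $(4i,4s+1,4)$ receive $[1,\infty)$, and all nodes that are not variable nodes receive $\{0\}$. These last two kinds have weight $(2\rho s+1)\beta$ and are called \emph{hard}. All other weights are zero.

If the hard windows are met, the state equation at an equation node says that the doses at the adjacent variable nodes sum to zero. Put $\zeta_j=y(4,4j,1)$. Then (i) gives $y(4i,4j,1)=\zeta_j$, and (iii) gives $y(4i,4j,3)=-\zeta_j$ for $i\in F_j$. Following the nodes in (ii), we find
\begin{equation}\label{eq:cover}
y(4i,4s+1,4)=\sum_{j:\,i\in F_j}\zeta_j .
\end{equation}
Conversely, if $\zeta\in\{0,1\}^s$ indicates a cover, these relations define a dose that meets all hard windows and has $|y|\le s$. Its control is admissible. Hence $\min J\le\beta(\tau+1)\le2\beta\tau$.

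Now let $u\in\Vad$ satisfy $J^\delta(u)\le2\rho\beta\tau$. Then all hard windows are met up to $\delta M$. Each of the relations above holds up to $13\delta M$, so \eqref{eq:cover} holds up to $Csl\delta M\le C/N$. For large $N$, every $i$ therefore lies in some $F_j$ with $|\zeta_j|>\delta M$. These sets form a cover of size at most $J^\delta(u)/\beta\le2\rho\tau$. Since $J^\delta\le J$, both claims follow.
\end{proof}

In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method that respects the control bounds has a constant approximation ratio on this class. This includes $L^1$ penalization with any efficiently computed choice of weights. The same reduction excludes quasi-polynomial methods unless all of NP can be solved in quasi-polynomial time.

\section{Conclusions}

For the discretized heat equation, volumetric dose objectives can be optimized globally, to relative accuracy $\eps$ and at the exact dose levels, in quasi-polynomial time. This requires a relaxation of the control bounds by $\eps M$, which cannot be avoided in general. With exact bounds, the same kind of running time suffices for an additive error in the volume fractions and a polynomially small error in the dose.

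We have not determined whether either scheme can be made polynomial for fixed $\eps$. Our argument loses a fraction of each criterion on every one of the $O(\log N)$ levels, which is why it needs polylogarithmically many interface values. The results also do not cover radiative transport, since both Lemma~\ref{lem:reg} and Lemma~\ref{lem:rank} rely on the smoothing effect of diffusion.

\end{document}
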